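\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
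\newcommand{\cF}{\mathcal{F}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Lopt}{L_{\mathrm{opt}}}
\newcommand{\ent}{\mathsf{e}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf A Sharp Law of Robustness for Arbitrary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The law of robustness of Bubeck and Sellke bounds from below the Lipschitz constant of a
model of complexity $Q$ that fits $n$ noisy labels. It assumes concentrated covariates, and
for a given distribution it can be far from tight. We determine the optimal Lipschitz
constant for every distribution on every complete separable metric space. It is the
reciprocal of an \emph{isolation radius}: the largest margin by which a description of
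length $Q/n$ can separate a sample from all but a $1/n$ fraction of the population. For a
fixed overfitting margin and $Q\ge n\log^2n$, our upper and lower bounds agree up to
constant factors in each parameter. We then evaluate the radius for all log-concave
covariates. In the Euclidean norm, its square is the sum of the top $Q/n$ covariance
eigenvalues, capped at an explicit level, up to constants for Gaussians and up to logarithms
in general. In an arbitrary norm it is given, up to logarithms, by the metric entropy of
linear predictors. In particular, for isotropic data the exponent $1/2$ of the law becomes
$1/\max(2,a)$ in $\ell_a$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A model that fits noisy labels and is stable under perturbations of its input has to be
large. \citet{BS21} made this quantitative. If the covariates in $\R^d$ concentrate like
$N(0,\frac1dI_d)$, then a member of a class with $p$ polynomially bounded parameters that
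fits $n$ samples $\eps$ below the noise level obeys
\begin{equation}\label{eq:BS}
 \Lip(f)\;\gtrsim\;\eps\sqrt{\frac{nd}{p}},
\end{equation}
with logarithmic factors suppressed. \citet{Peter26} weakened the hypothesis to
exponential concentration, which covers log-concave covariates, and showed that the rate
can then deteriorate for $p\gg n$.

These theorems give sufficient conditions for a lower bound. They do not identify the
trade-off for a given distribution, which may be anisotropic, clustered or close to a
manifold, nor for a given metric. Already \citet{BLN21} asked how the attainable smoothness
depends on the data. We answer this question for the model classes of \citet{BS21}, with
no hypothesis on the distribution or on the metric.

There is an obvious way to fit noise smoothly. Fix a dictionary of cells whose
$r$-neighborhoods have mass about $1/n$, store for each sample the name of a cell containing
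it, and put a bump of width $r$ on that cell. We prove that no class does better by more
than constant factors.

The proof extracts such a dictionary from an arbitrary class. The fitted function carries
at most $Q/n$ nats about each sample, and the influence of each label is concentrated on a
set of mass $O(1/n)$. Averaging $O(\log n)$ independent fits therefore produces a bump. This
loses a factor $\log n$ in complexity. To remove the loss, we condition the fitted function
on its values at fresh random points. This splits it into a part of complexity
$O(n\log n)$ and a remainder that is already supported on a set of mass $1/n$.

\subsection{Main Results}

Give $n$ independent covariates with law $\mu$ independent fair signs as labels. Let
$\Lopt(n,Q,\eps)$ be the infimum of all $L$ for which some fixed set of at most $e^Q$
functions, each $L$-Lipschitz, has expected minimal mean squared training error at most
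$1-\eps$. The \emph{isolation radius} $\varrho(q,N,\alpha)$ is the supremum of all $r$ such
that mass $\alpha$ can be covered by $e^q$ sets whose $r$-neighborhoods each have mass at
most $1/N$. In the following summary, $\eps\le\frac14$ and $Q\ge Cn\log^2n$.

\begin{enumerate}[label=\textbf{(\Alph*)},leftmargin=2.2em]
\item \textbf{Arbitrary covariates (Theorems~\ref{thm:law} and~\ref{thm:converse},
Corollary~\ref{cor:twosided}).} For every $\mu$ and every metric,
\[
 \frac{c\,\eps}{\varrho\big(\frac{Q}{c_\eps n},\,c_\eps n,\,c\eps\big)}
 \;\le\;\Lopt(n,Q,\eps)\;\le\;
 \frac{2}{\varrho\big(\frac Qn-2,\,2n,\,2\eps\big)},
\]
where $c$ is absolute and $c_\eps$ is a polynomial in $\eps$. The lower bound holds with
high probability for all bounded label distributions and all Lipschitz-parametrized classes.

\item \textbf{Log-concave covariates, Euclidean norm (Theorem~\ref{thm:euclid}).} Let
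$\lambda_1\ge\dots\ge\lambda_d$ be the covariance eigenvalues, and define $\vartheta_n$ by
$\prod_i\max(1,\lambda_i/\vartheta_n)=n^2$. Then $\Lopt$ is of order
\[
 \Big(\sum_{i\le Q/n}\min(\lambda_i,\vartheta_n)\Big)^{-1/2}.
\]
For Gaussians the implied constants depend only on $\eps$. In general the cutoff $Q/n$ is
determined up to a power of $\log d$.

\item \textbf{Log-concave covariates, any norm (Theorem~\ref{thm:norm}).} Up to powers of
$\eps$ and $\log(nd)$, the reciprocal of $\Lopt$ is
$\sup_{\log n\le j\le Q/n}\sqrt j\,\ent_j$. Here $\ent_j$ are the entropy numbers in
$L^2(\mu)$ of the centered $1$-Lipschitz linear functions.
\end{enumerate}

Table~\ref{tab:results} lists special cases. The first row shows that for isotropic data the
bound \eqref{eq:BS} and the packing bound $n^{1/d}$ of \citet{WHZ23} are the only
obstructions. Under a decaying spectrum, or for $\ell_\infty$ perturbations, additional
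parameters can buy much less than \eqref{eq:BS} suggests.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llll@{}}
\toprule
covariates & norm & order of $\Lopt$ & up to\\
\midrule
log-concave, covariance $\frac1dI_d$ & $\ell_2$ & $\max\{n^{1/d},\sqrt{nd/Q}\}$ & logarithms\\
Gaussian, $\lambda_i=i^{-b}$, $0<b<1$ & $\ell_2$ & $(n/Q)^{(1-b)/2}$ & constants\\
Gaussian, $\lambda_i=i^{-1}$ & $\ell_2$ & $(\log(Q/n))^{-1/2}$ & constants\\
Gaussian, $\lambda_i=i^{-b}$, $b>1$ & $\ell_2$ & $(\log n)^{(b-1)/2}$ & constants\\
log-concave, covariance $I_d$ & $d^{-1/a}\norm{\cdot}_a$ & $(nd/Q)^{1/\max(2,a)}$ & logarithms\\
\bottomrule
\end{tabular}
\caption{Matching upper and lower bounds for fixed $\eps$ and $b$ (Examples~\ref{ex:spectra}
and~\ref{ex:lp}). All rows assume $Q\ge Cn\log^2n$, and all but the first assume $Q\le nd$.}
\label{tab:results}
\end{table}

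\paragraph{Scope and finite-sample conditions.} Complexity counts only what is chosen after
the data are seen, as in \citet{BS21}. The optimal class may depend on $\mu$ and may contain
a large fixed dictionary. The lower bound holds for every $Q$, with $Q/n$ replaced by
$Q/n+\log^2n$. We have not optimized the powers of $\eps$. For concentrated covariates the
earlier theorems are stronger in that parameter, and by logarithmic factors when
$Q\ll n\log^2n$.

\subsection{Related Work}

\citet{BLN21} conjectured a law of robustness for two-layer networks, and \citet{Shmalo26}
proved it up to a logarithm for piecewise-linear activations and arbitrary weights. The
universal law \eqref{eq:BS} is due to \citet{BS21}. They allow mixtures of isoperimetric
laws, and they match \eqref{eq:BS} on the sphere by placing radial bumps in a coordinate
projection. Our constructions generalize that one. \citet{WHZ23} prove lower bounds for
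arbitrary laws with bounded support, which do not adapt to the distribution.
\citet{Peter26,PeterModular} treats exponential concentration, heterogeneous mixtures and
dependent data. \citet{EM21} study anisotropic data for polynomial activations. We know of
no earlier two-sided characterization for general distributions. We follow the model and
notation of \citet{Peter26}, and Lemma~\ref{lem:reduce} is the reduction of \citet{BS21}.

On the technical side, dividing information among independent samples is the direct-sum
method of communication complexity \citep{BJKS04}, also used for generalization
\citep{BZV20} and memorization \citep{BBFST21}. Conditioning on a few observed values in
order to destroy correlations is the idea behind the pinning lemma
\citep{Montanari08,RT12}. We need a version for events of polynomially small probability.
Metric expansion governs lower bounds for near-neighbor search in a related way
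\citep{PTW10}. Splittings of particular interpolators into a simple and a spiky part are
familiar from benign overfitting \citep{BMR21}. The log-concave computations use the results
in Fact~\ref{fact:lc}, the Maurey--Pisier rotation argument \citep{Pisier86}, and a greedy
basis as in \citet{CP88}. The level $\vartheta_n$ is that of reverse water-filling at rate
$\log n$ \citep{CT06}.

\section{Preliminaries}\label{sec:prelim}

We fix notation, define the isolation radius, and state the results that we quote.

\subsection{Basic Notation}

Throughout, $\mu$ is a Borel probability measure on a complete separable metric space
$(\cX,\dist)$, and $n\ge3$. For $S\subseteq\cX$ put $S^r=\{x:\dist(x,S)<r\}$. The letters
$c,C$ denote positive absolute constants that may change between occurrences. We write
$|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. Relative entropy
$\KL$ and mutual information $I$ are measured in nats. The Rademacher complexity of a finite
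set $\cN$ of functions is
\[
 \cR_n(\cN)\coloneqq\E\max_{f\in\cN}\frac1n\sum_{i=1}^ns_if(x_i),
\]
where the $x_i\sim\mu$ and the fair signs $s_i$ are all independent.

\subsection{Isolation and Parametrized Classes}

\begin{definition}[Isolation radius]\label{def:iso}
A family of Borel sets $S_j\subseteq\cX$ is \emph{$(q,N,r)$-isolating} if it has at most
$e^q$ members and $\mu(S_j^r)\le1/N$ for every $j$. The \emph{isolation radius}
$\varrho(q,N,\alpha)\in[0,\infty]$ is the supremum of all $r>0$ for which some
$(q,N,r)$-isolating family has $\mu(\bigcup_jS_j)\ge\alpha$, with $\sup\emptyset=0$.
\end{definition}

The radius is nondecreasing in $q$ and nonincreasing in $N$ and $\alpha$. It is infinite if
$N\le1$.

\begin{definition}[$(p,J,W)$-parametrization]\label{def:param}
A class $\cF=\{f_w:w\in\cW\}$ of real functions on $\cX$ is \emph{$(p,J,W)$-parametrized},
with $J,W\ge1$, if for some norm on $\R^p$ the set $\cW\subseteq\R^p$ has diameter at most
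$W$ and $\norm{f_w-f_{w'}}_\infty\le J\norm{w-w'}$ for all $w,w'\in\cW$.
\end{definition}

\subsection{Probabilistic Toolbox}

We use Hoeffding's inequality, the bounded differences inequality, symmetrization and
Sudakov's minoration in their usual forms \citep{BLM13}.

\begin{fact}[Information inequalities; \citealp{CT06}]\label{fact:info}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $P(E)\log(1/\bar P(E))\le\KL(P\|\bar P)+\log2$ for every event $E$.
\item If $V_1,\dots,V_n$ are independent and $F$ takes at most $e^Q$ values, then
$\sum_iI(F;V_i)\le Q$.
\item $\KL(P\|\bar P)\ge2\,\TV(P,\bar P)^2$.
\end{enumerate}
\end{fact}

The next fact is needed only for Section~\ref{sec:lc}.

\begin{fact}[Log-concave vectors]\label{fact:lc}
Let $Z$ be log-concave in $\R^d$ and isotropic, that is, centered with covariance $I_d$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The density of $Z$ is at most $C^d$ \citep{KL25}.
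\item $\Prob[\inner tZ\ge u|t|]\le e^{1-u}$ for $t\ne0$ and $u\ge0$ \citep{LV07}.
\item $\Var f(Z)\le C\log(2d)$ for every $1$-Lipschitz $f$ \citep{Klartag23}.
\item $\E\max_{t\in T}\inner tZ\ge c\,\E\max_{t\in T}\inner tG/\log(2d)$ for every finite
$T\ni0$ \citep[Corollary~1.6]{BK25}.
\item For some $1\le\Gamma\le C\log^C(2d)$, the law of $Z$ is a $W_1$-limit of laws of vectors
$\Phi(G)$, where $\Phi$ is a $C^1$ map on a Euclidean space with
$\E\norm{D\Phi(G)}_{\mathrm{op}}\le\Gamma$.
\end{enumerate}
\end{fact}

Part (e) is the finite-dimensional form of a theorem of \citet{MS24}: for compactly
supported $Z$, the Malliavin derivative of the Brownian transport map has polylogarithmic
expected squared operator norm. Conditioning on finitely many Wiener coordinates and
Ornstein--Uhlenbeck smoothing do not increase this quantity, and truncation removes the
support condition. For Gaussian $Z$ one can take $\Gamma=1$.

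\section{From Overfitting to Isolation}\label{sec:skeleton}

This section shows that a small isolation radius forces every Lipschitz class of limited
size to have small Rademacher complexity.

\subsection{The Regression Model}

\begin{assumption}[Scalar i.i.d.\ model]\label{ass:model}
The pairs $(x_i,y_i)_{i\le n}$ are i.i.d.\ in $\cX\times[-1,1]$ with $x_i\sim\mu$. We write
$g(x)=\E[y\mid x]$, $z_i=y_i-g(x_i)$ and $\sigma^2=\E z_i^2$, and fix $\eps\in(0,\sigma^2]$
and $\delta\in(0,1)$.
\end{assumption}

\begin{lemma}[Reduction to random signs]\label{lem:reduce}
Let $\cN$ be a finite set of Borel functions $\cX\to[-1,1]$ with $\cR_n(\cN)\le\eps/16$. With
probability at least $1-e^{-n\eps^2/800}$, every $f\in\cN$ has
$\frac1n\sum_i(f(x_i)-y_i)^2>\sigma^2-\eps/2$.
\end{lemma}
\begin{proof}
Expanding the square gives $(f(x_i)-y_i)^2\ge y_i^2-g(x_i)^2-2z_if(x_i)$. So the conclusion
can fail only if
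\[
 V\coloneqq\sigma^2+\max_{f\in\cN}\frac1n\sum_i\big(2z_if(x_i)-y_i^2+g(x_i)^2\big)\ge\frac\eps2 .
\]
Given the sample, draw independent signs with $\Prob[s_i=1]=(2+z_i)/4$. They are fair and
independent of the covariates, and $2s_i$ has conditional mean $z_i$. Since
$\E[y_i^2-g(x_i)^2]=\sigma^2$, Jensen's inequality yields $\E V\le4\cR_n(\cN)\le\eps/4$.
Changing one pair changes $V$ by at most $10/n$, and the bounded differences inequality
finishes the proof.
\end{proof}

\subsection{The Lemmas}

For the rest of this section fix $L>0$, $\eta\in(0,\frac14]$ and $q\ge1$, put
\[
 N\coloneqq\eta^3n/2,\qquad m\coloneqq\lceil8\eta^{-2}\log(4n)\rceil,
\]
and assume
\begin{equation}\label{eq:H}
 \varrho(q,N,\eta)<\frac{\eta}{4L}.
\end{equation}
This forces $N>1$. A \emph{spike} is a $4L$-Lipschitz function $h$ with $\mu(h>0)\le1/N$. It
is a \emph{spike at $x$} if also $h(x)\ge\eta$. Hypothesis \eqref{eq:H} enters only through
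the first lemma.

\begin{lemma}[Random spikes miss most points]\label{lem:spike}
Let $h$ be a random function taking finitely many values, and let $\pi(x)$ be the
probability that $h$ is a spike at $x$. Then $\mu(\pi\ge e^{1-q})\le2\eta$.
\end{lemma}
\begin{proof}
Draw $\lceil e^{q-1}\rceil\le e^q$ independent copies of $h$, and keep the sets
$\{h\ge\eta\}$ of those that are spikes. The $\frac\eta{4L}$-neighborhood of $\{h\ge\eta\}$
lies in $\{h>0\}$, so the family is $(q,N,\frac\eta{4L})$-isolating. By \eqref{eq:H} it always
covers mass less than $\eta$. On the other hand, it covers each $x$ with $\pi(x)\ge e^{1-q}$
with probability at least $1-1/e\ge\frac12$.
\end{proof}

A random function need not be a spike itself. It is enough that its mean is localized.

\begin{lemma}[Amplification]\label{lem:amplify}
Let $\bar P$ be a finitely supported law on $2L$-Lipschitz functions $\cX\to[-2,2]$, and let
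$2mb+3\le q$. Call $x$ \emph{addressable} if there is a law $P$ with $\KL(P\|\bar P)\le b$
whose mean function $\kappa$ satisfies
\[
 \kappa(x)\ge4\eta\qquad\text{and}\qquad\mu(\kappa>\eta)\le\frac1{\eta^3n}.
\]
The addressable points lie in a Borel set of mass at most $2\eta$.
\end{lemma}
\begin{proof}
For functions $\Psi_1,\dots,\Psi_m$ let $\hat\kappa$ be their average and
$h=\hat\kappa-2\eta$. Fix an addressable $x$ and draw the $\Psi_j$ independently from its law
$P$. By Hoeffding's inequality, at each point of $\cX$ each of the events
$\hat\kappa-\kappa>\eta$ and $\hat\kappa-\kappa<-\eta$ has probability at most
$e^{-m\eta^2/8}\le1/(4n)$. Hence $h(x)\ge\eta$ with probability at least $\frac34$. By
Fubini's theorem and Markov's inequality, $\mu(\hat\kappa-\kappa>\eta)\le1/n$ with
probability at least $\frac34$, and in that case
$\mu(h>0)\le1/(\eta^3n)+1/n\le1/N$.

Thus $h$ is a spike at $x$ with $P^{\otimes m}$-probability at least $\frac12$. By
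Fact~\ref{fact:info}(a), the same event has $\bar P^{\otimes m}$-probability at least
$\frac14e^{-2mb}\ge e^{1-q}$. Apply Lemma~\ref{lem:spike} to $h$ under $\bar P^{\otimes m}$, a
law that does not depend on $x$.
\end{proof}

The next lemma is the result we want, except for the factor $m$ in its hypothesis.

\begin{lemma}[Direct sum]\label{lem:direct}
Let $\cN$ be a set of at most $e^{Q'}$ functions $\cX\to[-1,1]$, each $L$-Lipschitz. If
$2mQ'/(\eta n)+3\le q$, then $\cR_n(\cN)\le8\eta$.
\end{lemma}
\begin{proof}
Let $F\in\cN$ maximize $\sum_is_if(x_i)$, with ties broken by a fixed order on $\cN$. Then $F$
is a symmetric function of the pairs $(x_i,s_i)$. Let $\bar P$ be the law of the function
$s_1F$, let $P_x$ be its conditional law given $x_1=x$, and let $\kappa_x$ be the mean
function of $P_x$. By symmetry,
\begin{equation}\label{eq:diag}
 \int\kappa_x(x)\,d\mu(x)=\E[s_1F(x_1)]=\cR_n(\cN).
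\end{equation}
Since $s_1$ and $x_1$ are independent, symmetry and Fact~\ref{fact:info}(b) give
\begin{equation}\label{eq:info}
 \int\KL(P_x\|\bar P)\,d\mu(x)=I(s_1F;x_1)\le I(F;x_1\mid s_1)\le I\big(F;(x_1,s_1)\big)\le\frac{Q'}n .
\end{equation}
Now fix $x'\in\cX$, and put $k(x)=\kappa_x(x')$ and $V=\sum_is_ik(x_i)$. Both $\E V^2$ and
$\E[VF(x')]$ equal $n\int k^2d\mu$. As $|F|\le1$, Cauchy--Schwarz shows that this number is
at most $1$. Integrating over $x'$,
\begin{equation}\label{eq:bessel}
 \iint\kappa_x(x')^2\,d\mu(x')\,d\mu(x)\le\frac1n .
\end{equation}
By \eqref{eq:info}, \eqref{eq:bessel} and Markov's inequality, all $x$ outside a set of mass
$2\eta$ satisfy $\KL(P_x\|\bar P)\le Q'/(\eta n)$ and $\int\kappa_x^2d\mu\le1/(\eta n)$. Such
a point is addressable if $\kappa_x(x)\ge4\eta$. Lemma~\ref{lem:amplify} gives
$\mu\{x:\kappa_x(x)\ge4\eta\}\le4\eta$. Since $\kappa_x\le1$, the integral in \eqref{eq:diag}
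is at most $8\eta$.
\end{proof}

\subsection{A Master Theorem}

We now replace the multiplicative logarithm by an additive one.

\begin{theorem}[Master theorem]\label{thm:master}
There is an absolute constant $C_0$ with the following property. Let $\cN$ be a set of at
most $e^Q$ functions $\cX\to[-1,1]$, each $L$-Lipschitz. If \eqref{eq:H} holds with
\begin{equation}\label{eq:q}
 q=\frac{Q}{\eta n}+C_0\,\eta^{-8}\log^2n,
\end{equation}
then $\cR_n(\cN)\le60\eta$.
\end{theorem}

\begin{proof}
Let $F$ be the symmetric maximizer, as in the proof of Lemma~\ref{lem:direct}. Put
\[
 A=\lceil4/\eta\rceil,\qquad\nu_*=\frac{\eta}{An},\qquad
 K=\big\lceil128\,A\,\eta^{-3}\log(2/\nu_*)\big\rceil .
\]
Since $N>1$, we have $1/\eta\le n$. Hence $m\le C\eta^{-2}\log n$ and
$K\le C\eta^{-4}\log n$, and for large $C_0$,
\begin{equation}\label{eq:budget}
 \frac{2mK\log A}{\eta}+3\le q,\qquad 2m\log\frac2{\nu_*}+3\le q,\qquad
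 \frac{Q/n+1}{\eta}\le q-1 .
\end{equation}

\emph{Probing the fitted function.} Split $[-1,1]$ into $A$ equal intervals, and let $[v]$ be
the midpoint of the one containing $v$, so that $|[v]-v|\le\eta/4$. Let $u_1,\dots,u_{Kn}$ be
i.i.d.\ with law $\mu$ and independent of the sample. We call them \emph{probes} and reveal
them in $K$ rounds of $n$. Let $\cG_t$ be generated by the pairs $(u_j,[F(u_j)])$ with
$j\le tn$, and let $\Pi_t$ be the conditional law of $F$ given $\cG_t$. Explicitly, $\Pi_t$ is
the law of $F$ conditioned on the set of members of $\cN$ that have the observed rounded
values.

For $x\in\cX$ and a midpoint $a$, the probabilities $\nu_t(x,a)=\Pi_t\{f:[f(x)]=a\}$ form a
martingale in $t$. Therefore
\[
 D_t(x,a)\coloneqq\E\Big[\log\frac{\nu_t(x,a)+\nu_*}{\nu_{t+1}(x,a)+\nu_*}\,\Big|\,\cG_t\Big]\ge0,
 \qquad\sum_{t<K}\E D_t(x,a)\le\log\frac2{\nu_*}.
\]
By the choice of $K$, there is a deterministic $t<K$ with
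$\E\int\sum_aD_t(x,a)\,d\mu(x)\le\eta^3/128$. Fix this $t$, and call $x$ \emph{unsettled} if
$D_t(x,a)\ge\eta^2/128$ for some $a$. Then
\begin{equation}\label{eq:unsettled}
 \E\,\mu\{x:x\text{ is unsettled}\}\le\eta .
\end{equation}

\emph{The decomposition.} Let $\bar f$ be the mean function of $\Pi_t$, and set
\[
 \Delta(x)\coloneqq\min\Big\{v\ge0:\ \Pi_t\{f:|f(x)-\bar f(x)|>v\}\le\frac\eta n\Big\},
 \qquad h\coloneqq|F-\bar f|-\Delta .
\]
The function $\bar f$ is $L$-Lipschitz with values in $[-1,1]$. The function $\Delta$ is a
pointwise quantile of $2L$-Lipschitz functions, so it is $2L$-Lipschitz, with values in
$[0,2]$. Hence $h$ is $4L$-Lipschitz and $h\le2$. From $s_iF\le s_i\bar f+\Delta+h$ and
symmetry,
\begin{equation}\label{eq:three}
 \cR_n(\cN)\le\E\frac1n\sum_is_i\bar f(x_i)+\E\frac1n\sum_i\Delta(x_i)+\E h(x_1).
\end{equation}

\emph{The functions $\bar f$ and $\Delta$ have low complexity.} Condition on the positions of
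the probes. The pair $(\bar f,\Delta)$ then ranges over a fixed set of at most $A^{Kn}$
possibilities, and the law of the sample is unchanged. By \eqref{eq:budget},
Lemma~\ref{lem:direct} applies to the set of possible $\bar f$ and to the set of possible
$\Delta/2$. Using symmetrization for the latter,
\begin{equation}\label{eq:cheap}
 \E\frac1n\sum_is_i\bar f(x_i)\le8\eta,\qquad
 \E\frac1n\sum_i\Delta(x_i)\le\E\int\Delta\,d\mu+32\eta .
\end{equation}

\emph{The function $\Delta$ is small on the population.} Condition on $\cG_t$. Let $\bar P$ be
the law of $\pm(f-\bar f)$, with $f\sim\Pi_t$ and an independent fair sign. We claim that
every $x$ with $\Delta(x)\ge5\eta$ is either unsettled or addressable for $\bar P$ with
$b=\log(2/\nu_*)$.

By the minimality of $\Delta(x)$, the event $|f(x)-\bar f(x)|\ge5\eta$ has $\Pi_t$-probability
greater than $\eta/n$. One of the $A$ intervals carries at least $\nu_*$ of this probability,
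and its length is at most $\eta/2$. So there are a midpoint $a$ and a sign $\iota$ such that
$\nu_t(x,a)\ge\nu_*$ and $\iota(f(x)-\bar f(x))\ge4\eta$ whenever $[f(x)]=a$. Let $P$ be the
law of $\iota(f-\bar f)$ under $\Pi_t(\,\cdot\mid[f(x)]=a)$, and let $\kappa$ be its mean
function. Then $\KL(P\|\bar P)\le\log(2/\nu_*)$ and $\kappa(x)\ge4\eta$. If the set
$B=\{\kappa>\eta\}$ has mass at most $1/n$, then $x$ is addressable.

Suppose instead that $\mu(B)>1/n$. Let $M$ be the conditional law, given $\cG_t$, of the
probes and rounded values of round $t+1$. Let $M_a$ be their law given in addition that
$[F(x)]=a$. Consider the rounded value at the first new probe that falls in $B$, taken to be
$0$ if there is none. This statistic lies in $[-1,1]$. The probes have the same law under
$M$ and $M_a$, and one of them falls in $B$ with probability at least $\frac12$. Given their
positions, the two conditional means of the statistic then differ by at least
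$\eta-2\cdot\frac\eta4$, in the direction $\iota$. Hence $\TV(M,M_a)\ge\eta/8$.

Write $\nu_t=\nu_t(x,a)$. Bayes' rule gives $dM_a/dM=\nu_{t+1}/\nu_t$, so
\[
 D_t(x,a)=\KL\Big(M\,\Big\|\,\frac{\nu_tM_a+\nu_*M}{\nu_t+\nu_*}\Big)
 \ge2\Big(\frac{\nu_t}{\nu_t+\nu_*}\,\TV(M,M_a)\Big)^2\ge\frac{\eta^2}{128}.
\]
Thus $x$ is unsettled, which proves the claim. By \eqref{eq:budget}, \eqref{eq:unsettled} and
Lemma~\ref{lem:amplify}, $\E\,\mu(\Delta\ge5\eta)\le3\eta$. Since $\Delta\le2$,
\begin{equation}\label{eq:width}
 \E\int\Delta\,d\mu\le11\eta .
\end{equation}

\emph{The function $h$ needs no amplification.} Given $\cG_t$, the function $F$ has law
$\Pi_t$. So $\E\,\mu(h>0)\le\eta/n$, and $h$ is a spike with probability at least $1-\eta$.
Condition again on the positions of the probes. Then $h=h_F$ is a function of $F$ alone, and
the joint law of $(F,x_1)$ is unchanged. Let $P^F$ be the law of $F$, let $P^F_x$ be its
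conditional law given $x_1=x$, and let $E_x$ be the set of $f$ for which $h_f$ is a spike at
$x$. By Lemma~\ref{lem:spike}, $P^F(E_x)<e^{1-q}$ for all $x$ outside a set of mass $2\eta$.
For these $x$, Fact~\ref{fact:info}(a) gives
$P^F_x(E_x)\le(\KL(P^F_x\|P^F)+1)/(q-1)$. As $I(F;x_1)\le Q/n$, we obtain from
\eqref{eq:budget} that
\[
 \Prob[h\text{ is a spike at }x_1]\le2\eta+\frac{Q/n+1}{q-1}\le3\eta .
\]
Hence $\Prob[h(x_1)\ge\eta]\le4\eta$, and $\E h(x_1)\le9\eta$.

\emph{Accounting.} Insert this bound, \eqref{eq:cheap} and \eqref{eq:width} into
\eqref{eq:three}. The total is $(8+32+11+9)\eta=60\eta$.
\end{proof}

\section{A Law of Robustness for Arbitrary Covariates}\label{sec:law}

The master theorem gives a lower bound with no hypothesis on $\mu$, and an explicit class
matches it.

\begin{theorem}[Law of robustness for arbitrary covariates]\label{thm:law}
Let Assumption~\ref{ass:model} hold, let $\cF$ be $(p,J,W)$-parametrized, and put
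$Q=p\log(48WJ/\eps)$. Let $\eta=\eps/2^{10}$, and let $q$ be as in \eqref{eq:q}. If
$n\eps^2\ge800\log(1/\delta)$, then with probability at least $1-\delta$, for all
$w\in\cW$,
\[
 \frac1n\sum_{i=1}^n\big(f_w(x_i)-y_i\big)^2\le\sigma^2-\eps
 \quad\Longrightarrow\quad
 \Lip(f_w)\ge\frac{\eps}{2^{12}\,\varrho(q,\eta^3n/2,\eta)}\eqqcolon L^\star .
\]
\end{theorem}
\begin{proof}
We may assume that $\{w:\Lip(f_w)<L^\star\}$ is nonempty. By comparison of volumes, a maximal
$\frac{\eps}{16J}$-separated subset of it has at most $(48WJ/\eps)^p=e^Q$ points. Clip the
corresponding functions to $[-1,1]$ and call the resulting set $\cN$. Clipping increases
neither Lipschitz constants nor errors nor uniform distances. Replacing a clipped function by
one within uniform distance $\eps/16$ changes its error by at most $\eps/4$. So a violation of
the implication produces a member of $\cN$ with error at most $\sigma^2-\eps/2$.

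The finite set $\cN$ consists of $L$-Lipschitz functions for some $0<L<L^\star$, and this
inequality is \eqref{eq:H}. Theorem~\ref{thm:master} gives $\cR_n(\cN)\le60\eta\le\eps/16$,
and Lemma~\ref{lem:reduce} applies.
\end{proof}

\begin{theorem}[Converse]\label{thm:converse}
Let $0<r<\varrho(q,N,\alpha)$. There is a $(p,2,2)$-parametrized class of
$\frac2r$-Lipschitz functions, with $p\le2n(q+1)$, that has the following property. The
covariates determine a set of indices of expected size at least $\alpha(1-n/N)n$. For any
labels in $[-1,1]$, some member of the class fits these samples exactly and vanishes at all
other samples.
\end{theorem}
\begin{proof}
Take a $(q,N,r)$-isolating family $(S_j)$ that covers mass at least $\alpha$, and put
$h_j=(1-\dist(\cdot,S_j)/r)_+$. The class consists of the functions
\begin{equation}\label{eq:class}
 f=\max_{i\le n}\,(a_i)_+h_{j_i}-\max_{i\le n}\,(-a_i)_+h_{j_i},\qquad a_i\in[-1,1].
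\end{equation}
They are $\frac2r$-Lipschitz with values in $[-1,1]$. Use as parameters the $a_i$ and the
$\lceil q/\log2\rceil$ binary digits of each $j_i$, with the maximum norm. Then $W=J=2$ is
admissible.

If $x_i$ is covered, let $j_i$ be the first index with $x_i\in S_{j_i}$. Select $i$ if $x_i$
is covered and no other sample lies in $S_{j_i}^r$. By a union bound given $x_i$, this has
probability at least $\alpha(1-n/N)$. Put $a_i=y_i$ for selected $i$ and $a_i=0$ otherwise.
For selected $i$, the function $h_{j_i}$ equals $1$ at $x_i$ and $0$ at every other sample.
\end{proof}

\begin{corollary}[Two-sided law]\label{cor:twosided}
Let $\eps\le\frac12$ and $Q\ge2n$. With $\eta=\eps/2^{10}$ and $q$ as in \eqref{eq:q},
\[
 \frac{\eps}{2^{12}\,\varrho(q,\eta^3n/2,\eta)}\le\Lopt(n,Q,\eps)\le
 \frac{2}{\varrho(Q/n-2,\,2n,\,2\eps)} .
\]
\end{corollary}
\begin{proof}
For sign labels the error of $f$ is at least $1-\frac2n\sum_is_if(x_i)$. So after clipping, a
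set admissible in the definition of $\Lopt$ has Rademacher complexity at least
$\eps/2>60\eta$. By Theorem~\ref{thm:master}, \eqref{eq:H} fails, which is the lower bound.
For the upper bound, restrict \eqref{eq:class} to $a_i\in\{-1,0,1\}$. This leaves at most
$(3e^{Q/n-2})^n\le e^Q$ functions, and the expected error is at most $1-2\eps\cdot\frac12$.
\end{proof}

Upper bounds on $\varrho$ come from the following criterion.

\begin{lemma}[Homogeneous covers]\label{lem:cover}
Suppose that for every set of at most $e^q$ bounded $1$-Lipschitz functions there are at most
$\alpha N/2$ Borel sets, with union of mass at least $1-\alpha/4$, on each of which every one
of the functions oscillates by at most $R$. Then $\varrho(q,N,\alpha)\le R$.
\end{lemma}
\begin{proof}
Let $(S_j)$ be $(q,N,r)$-isolating with $r>R$, and apply the hypothesis to the functions
$\min(\dist(\cdot,S_j),r)$. A piece of the cover that meets $S_j$ lies in $S_j^r$, so it has
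mass at most $1/N$. Hence $\mu(\bigcup_jS_j)\le\alpha/4+\alpha/2<\alpha$.
\end{proof}

\begin{corollary}[Mixtures and generative models]\label{cor:examples}
Let $\alpha N\ge2$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Suppose that, apart from mass $\alpha/8$, $\mu$ is a mixture of at most $\alpha N/2$
laws, under each of which $\Prob[|f-\E f|\ge t]\le2e^{-(t/s)^a}$ for all bounded
$1$-Lipschitz $f$. Then $\varrho(q,N,\alpha)\le2s\,(q+\log(16/\alpha))^{1/a}$.
\item Suppose that $\mu$ is the law of $\Phi(G)$ for a $C^1$ map $\Phi$ into Euclidean
$\R^d$, and let $\varsigma_1\ge\varsigma_2\ge\dots$ be the singular values of $D\Phi(G)$. Then
$\varrho(q,N,\alpha)\le C\alpha^{-1}\E\big(\sum_{i\le q+2}\varsigma_i^2\big)^{1/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) For each component, take the set on which all the functions are within
$s(q+\log(16/\alpha))^{1/a}$ of their means under that component. By a union bound the
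component gives it mass at least $1-\alpha/8$. Apply Lemma~\ref{lem:cover}. Part (ii) is
proved in Appendix~\ref{app:tools}.
\end{proof}

With $s\asymp d^{-1/2}$ and $Q\ge n\log^2n$, part (i) returns the rate $\sqrt{nd/Q}$ for $a=2$,
and the rate $\sqrt d\,n/Q$ of \citet{Peter26} for $a=1$. It extends the latter to mixtures,
one of the extensions asked for there. Part (ii) involves only the average spectrum of the
generator.

\begin{remark}[Dependent observations]
Let the pairs be stationary with $\beta$-mixing coefficient $\beta(b)\le\delta/(2n)$, where
$b$ divides $n$. Each of the $b$ subsequences of step $b$ is within total variation
$(n/b)\beta(b)$ of an i.i.d.\ sample \citep{Yu94}. A function with error at most
$\sigma^2-\eps$ on the whole sample has such an error on one subsequence. Hence
Theorem~\ref{thm:law} holds with probability $1-\delta$, with $n$ replaced by $n/b$
throughout and $\log(1/\delta)$ by $\log(2b/\delta)$.
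\end{remark}

\section{The Sharp Law for Log-Concave Covariates}\label{sec:lc}

Let $X\sim\mu$ be log-concave in $\R^d$, with covariance eigenvalues
$\lambda_1\ge\dots\ge\lambda_d>0$, and put $\lambda_i=0$ for $i>d$. Let $\Gamma$ be as in
Fact~\ref{fact:lc}(e) for the isotropic image of $X$. For integers $k\ge1$ define
\[
 r_n(k)\coloneqq\Big(\sum_{i\le k}\min(\lambda_i,\vartheta_n)\Big)^{1/2},
 \qquad\text{where}\qquad\prod_i\max(1,\lambda_i/\vartheta_n)=n^2 .
\]
The cap at $\vartheta_n$ appears because $n$ samples crowd the directions of largest variance.

\begin{theorem}[Euclidean norm]\label{thm:euclid}
Let $\xi\in(0,\frac14]$ and let $k$ be an integer.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\xi^2n\ge2$ and $k\ge\Gamma^2(q+\log n)$, then
$\varrho(q,\xi n,\xi)\le C\xi^{-3}r_n(k)$.
\item If $k\ge\log n$, then
$\varrho\big(Ck\log(1/\xi),\,n/\xi,\,1-2\xi\big)\ge c\,\xi^2r_n(k)$.
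\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:euclid}.
\end{proof}

Now let the metric come from an arbitrary norm, with dual unit ball $B_*$. For real $j>0$,
let $\ent_j$ be the infimum of the radii at which $B_*$ can be covered by at most $e^j$ balls
in the metric $(\Var\inner{t-t'}X)^{1/2}$. Put $\ell=\log(nd)$ and
\[
 \gamma_n(k)\coloneqq\sup_{\log n\le j\le k}\sqrt j\,\ent_j .
\]

\begin{theorem}[Arbitrary norm]\label{thm:norm}
Let $\xi\in[\frac1n,\frac12]$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If $\xi^2n\ge2$, then
$\varrho(q,\xi n,\xi)\le C\xi^{-3}\Gamma\ell^2\,\gamma_n(q+2\log n)$.
\item If $q\ge C\log^2n$, then $\varrho(q,n/\xi,1-\xi)\ge c\,\xi^2\ell^{-3}\gamma_n(q)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:norm}.
\end{proof}

\begin{corollary}[Optimal Lipschitz constant]\label{cor:lc}
Let $\eps\le\frac14$, $n\ge C\eps^{-6}$, $Q\ge Cn\log^2n$ and $k=\lfloor Q/n\rfloor$. In the
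Euclidean norm and in an arbitrary norm, respectively,
\[
 \frac{c\,\eps^C}{r_n(\lceil\Gamma^2\rceil k)}\le\Lopt(n,Q,\eps)\le\frac{C}{r_n(k)},
 \qquad
 \frac{c\,\eps^C}{\Gamma\ell^2\gamma_n(k)}\le\Lopt(n,Q,\eps)\le\frac{C\ell^3}{\gamma_n(k)} .
\]
The same lower bounds hold for the threshold $L^\star$ of Theorem~\ref{thm:law}.
\end{corollary}
\begin{proof}
Since $\lambda_i$ and $\ent_j$ are nonincreasing, $r_n(Mk)\le\sqrt M\,r_n(k)$ and
$\gamma_n(Mk)\le\sqrt M\,\gamma_n(k)$ for integers $M\ge1$. In Corollary~\ref{cor:twosided} we
have $q\le C\eta^{-8}k$. Use the parts (i) with $\xi=\eta^3/2$ and the parts (ii) with
$\xi=\frac14$.
\end{proof}

\begin{remark}[An optimal architecture]\label{rem:rbf}
In the Euclidean case no dictionary is needed. Let $P_k$ project onto the top $k\ge\log n$
principal components, and let $\rho=c\,\xi\,r_n(k)$. By \eqref{eq:smallball} below, each
$P_kx_i$ is farther than $2\rho$ from all other projected samples with probability at least
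$1-\xi$. The sum of $y_i(1-|P_k(x-x_i)|/\rho)_+$ over these samples fits them exactly and is
$\frac1\rho$-Lipschitz. It is a radial basis network with $n(k+1)$ trained real parameters.
\end{remark}

\begin{example}[Flat and power-law spectra]\label{ex:spectra}
If all $\lambda_i=1/d$, then $\vartheta_n=n^{-2/d}/d$ and
$r_n(k)=n^{-1/d}\sqrt{\min(k,d)/d}$. If $\lambda_i=i^{-b}$ and $C\log^2n\le k\le d$, Stirling's
formula gives $\vartheta_n\asymp_b(\log n)^{-b}$. Then $r_n(k)^2$ is of order $k^{1-b}$,
$\log k$ or $(\log n)^{1-b}$ according as $b<1$, $b=1$ or $b>1$.
\end{example}

\begin{example}[The $\ell_a$ norms]\label{ex:lp}
Let the covariance be $I_d$ and the norm be $d^{-1/a}\norm\cdot_a$, with $1\le a\le\infty$.
For $1\le j\le d$, the entropy estimates of \citet{Schutt84} show that $\sqrt j\,\ent_j$
equals $(j/d)^{1/\max(2,a)}$ up to a factor $C\sqrt{\log(2d)}$. For $a=\infty$, raising the
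complexity from $Cn\log^2n$ to $nd$ therefore improves the Lipschitz constant by logarithmic
factors at most.
\end{example}

\section{Discussion and Open Problems}

For $Q\ge n\log^2n$, a law of robustness at a given rate is equivalent to a bound on the
isolation radius. Concentration of measure is one way to prove such a bound
(Corollary~\ref{cor:examples}), and packing is another. For log-concave data in the
Euclidean norm, the role of the dimension is taken by the covariance spectrum: each further
parameter per sample gives access to one more principal component. Two questions remain.

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \emph{Complexity close to $n$.} An isolating family that covers mass $\alpha$ has at
least $\alpha N$ members, so some additive logarithm in \eqref{eq:q} is unavoidable. Can
$\log^2n$ be lowered to $\log n$, and which quantity gives $\Lopt$ up to constants when
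$Q\asymp n$?
\item \emph{Small architectures.} The dictionary in Theorem~\ref{thm:converse} can be
exponentially large. Beyond the case of Remark~\ref{rem:rbf}, for which distributions and
norms is the optimum attained by a network whose total size is close to $Q$?
\end{enumerate}

\appendix

\section{A Maximal Inequality and the Water Level}\label{app:tools}

\begin{lemma}[Maurey--Pisier]\label{lem:MP}
Let $B\subset\R^d$ be compact, convex and symmetric, and let $\phi_1,\dots,\phi_M$ satisfy
$|\phi_l(x)-\phi_l(x')|\le\max_{t\in B}\inner t{x-x'}$. For a matrix $D$ put
\[
 \omega(D)=\sup_{t_1,\dots,t_M\in B}\E\max_l|\inner{t_l}{DG}| .
\]
If $X=\Phi(G)$ with $\Phi$ of class $C^1$, there are constants $m_l$ with
$\E\max_l|\phi_l(X)-m_l|\le\frac\pi2\,\E\,\omega(D\Phi(G))$. If $X$ is isotropic and
log-concave, the same holds with the bound $\frac\pi2\Gamma\omega(I_d)$.
\end{lemma}
\begin{proof}
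It suffices to bound $\E\max_l|\phi_l(X)-\phi_l(X')|$ for an independent copy $X'$, and then
to fix a suitable value of $X'$. After mollifying, the $\phi_l$ are smooth with gradients in
$B$. Put $G_\theta=G\sin\theta+G'\cos\theta$. For each $\theta$, the vector $G_\theta$ and its
derivative $\dot G_\theta$ are independent standard Gaussians, and
\[
 \phi_l(\Phi(G))-\phi_l(\Phi(G'))=\int_0^{\pi/2}
 \inner{\nabla\phi_l(\Phi(G_\theta))}{D\Phi(G_\theta)\dot G_\theta}\,d\theta .
\]
Take the maximum inside the integral and condition on $G_\theta$. For the last claim,
$\norm D_{\mathrm{op}}G$ has the law of $DG$ plus an independent centered Gaussian, so
$\omega(D)\le\norm D_{\mathrm{op}}\,\omega(I_d)$. Pass to the limit in Fact~\ref{fact:lc}(e).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}(ii)]
Let $B$ be the Euclidean unit ball, $M\le e^q$ and $k=\lfloor q\rfloor+2$. Splitting $D$ into
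its top $k$ singular directions and the rest,
\[
 \omega(D)\le\Big(\sum_{i\le k}\varsigma_i^2\Big)^{1/2}+\varsigma_{k+1}\sqrt{2\log(2M)}
 \le3\Big(\sum_{i\le k}\varsigma_i^2\Big)^{1/2}.
\]
Lemma~\ref{lem:MP} and Markov's inequality give a cover with one piece in
Lemma~\ref{lem:cover}.
\end{proof}

\begin{lemma}[Water level]\label{lem:water}
Let $c_1\ge\dots\ge c_d>0$, define $\zeta$ by $\prod_i\max(1,c_i/\zeta)=n$, and let
$j^*\ge1$ be the number of $i$ with $c_i>\zeta$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\prod_{i\le j}(c_i/\zeta)\le n$ for all $j$, and at most $\log n$ of the $c_i$ exceed
$3\zeta$.
\item If $k\ge\log n$ is an integer and $j_0=\min(j^*,k)$, then
$\prod_{i\le j_0}c_i\ge n(\zeta/e)^{j_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is immediate from the definition. In (b), the product equals $n\zeta^{j_0}$ if
$j_0=j^*$. Otherwise it is at least $\zeta^k$, and $n\le e^k$.
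\end{proof}

\section{The Euclidean Norm}\label{app:euclid}

This appendix proves Theorem~\ref{thm:euclid}. Center $X$ and work in an eigenbasis of its
covariance. Put $c_i=\sqrt{\lambda_i}$, $\zeta=\sqrt{\vartheta_n}$ and $r=r_n(k)$.
Lemma~\ref{lem:water} applies to these numbers.

\begin{proof}[Proof of part (i)]
We verify the hypothesis of Lemma~\ref{lem:cover} for given functions $f_l$. Put
$H=6/\xi^2$, and let $j\le\log n\le k$ be the number of $i$ with $c_i>H\zeta$. Write
$X=X^{(1)}+X^{(2)}+X^{(3)}$, where the three parts contain the coordinates $i\le j$,
$j<i\le k$ and $i>k$. We define three events, each of probability at least $1-\xi/12$ by
Markov's inequality.

First, $\sum_{i\le j}X_i^2/\lambda_i\le b^2\coloneqq12j/\xi$. By comparison of volumes, an
ellipsoid with semiaxes $a_i\ge\rho$ is covered by $\prod_i(3a_i/\rho)$ balls of radius
$\rho$. So the present ellipsoid is covered by at most $\max(1,3n/H)=\xi^2n/2$ balls of radius
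$bH\zeta$. This radius is at most $\sqrt{12/\xi}\,Hr$, because $j\vartheta_n\le r^2$.

Second, $|X^{(2)}|\le\sqrt{12/\xi}\,Hr$. Indeed
$\lambda_i\le H^2\min(\lambda_i,\vartheta_n)$ for $i>j$.

Third, consider the functions $f_l(v+X^{(3)})$, where $v$ runs over the centers of the balls.
There are at most $ne^q$ of them, and they are $c_{k+1}$-Lipschitz functions of the isotropic
vector $(X_i/c_i)_i$. By Lemma~\ref{lem:MP}, there are constants $m_{l,v}$ with
\[
 \E\max_{l,v}|f_l(v+X^{(3)})-m_{l,v}|\le C\Gamma c_{k+1}\sqrt{q+\log n}\le C\sqrt k\,c_{k+1}\le Cr .
\]
The last step uses $c_{k+1}\le3\zeta$, which gives
$\lambda_{k+1}\le9\min(\lambda_i,\vartheta_n)$ for $i\le k$. The third event is that this
maximum is at most $Cr/\xi$.

Split the intersection of the three events according to the ball that contains $X^{(1)}$. On
the piece with center $v$, every $f_l$ is within $C\xi^{-3}r$ of $m_{l,v}$. Apply
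Lemma~\ref{lem:cover} with $N=\xi n$ and $\alpha=\xi$.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Step 1: a small-ball estimate.} We show that for an independent copy $X'$ and every
$\xi\in(0,1]$,
\begin{equation}\label{eq:smallball}
 \Prob\big[\,|P_k(X-X')|\le c\,\xi\,r\,\big]\le\xi/n .
\end{equation}
Write $X_i-X_i'=\sqrt2c_iZ_i$, so that $Z$ is isotropic and log-concave. Let $j_0$ be as in
Lemma~\ref{lem:water}(b). The numbers $b_i=\lambda_i/\vartheta_n$ with $j_0<i\le\min(k,d)$
lie in $[0,1]$. Put $l=\lfloor\sum b_i\rfloor$ and $u=j_0+l\ge1$, so that
$r^2\le2u\vartheta_n$. The vector $(b_i)$ dominates a convex combination of indicator vectors
of $l$-element sets $S$. By convexity of the exponential, and by Fact~\ref{fact:lc}(a) for
the $u$-dimensional marginals of $Z$, every $t>0$ satisfies
\begin{align*}
 \E\exp\Big(-\frac{t\,|P_k(X-X')|^2}{2\vartheta_n}\Big)
 &\le\max_S\E\exp\Big(-t\sum_{i\le j_0}\frac{\lambda_i}{\vartheta_n}Z_i^2-t\sum_{i\in S}Z_i^2\Big)\\
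 &\le\Big(\frac C{\sqrt t}\Big)^u\prod_{i\le j_0}\frac\zeta{c_i}
 \le\frac1n\Big(\frac{eC}{\sqrt t}\Big)^u .
\end{align*}
Hence $\Prob[|P_k(X-X')|\le r/\sqrt t]\le(e^2C/\sqrt t)^u/n$. Take $\sqrt t=e^2C/\xi$.

\emph{Step 2: the cells.} By \eqref{eq:smallball}, some $\rho=c\,\xi^2r\le r$ satisfies
$\Prob[|P_k(X-X')|\le3\rho]\le\xi^2/n$. Let $U$ be the set of $x$ with
\[
 \mu\{x':|P_k(x-x')|\le3\rho\}\le\frac\xi n
 \qquad\text{and}\qquad
 \sum_{i\le\min(k,d)}\frac{x_i^2}{\max(1,\lambda_i/\vartheta_n)}\le\frac{r^2}\xi .
\]
The sum has mean $r^2$, so $\mu(U)\ge1-2\xi$. The second condition confines $P_kx$ to an
ellipsoid, which is covered by at most $n(C\xi^{-5/2})^k\le e^{Ck\log(1/\xi)}$ balls $B_j$ of
radius $\rho$. Put $S_j=U\cap P_k^{-1}B_j$. If $x\in S_j$, every $x'\in S_j^\rho$ has
$|P_k(x-x')|\le3\rho$. Hence $\mu(S_j^\rho)\le\xi/n$.
\end{proof}

\section{Arbitrary Norms}\label{app:norm}

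This appendix proves Theorem~\ref{thm:norm}. After an affine change of variables, which
transforms the norm as well, $X$ is isotropic and the $\ent_j$ are Euclidean entropy numbers
of $B_*$. Choose $t_1,\dots,t_d\in B_*$ successively, with $t_i$ maximizing the distance $c_i$
to the span of its predecessors. Work in the orthonormal basis obtained from them by the
Gram--Schmidt process. Then $c_1\ge\dots\ge c_d>0$, and for each $t\in B_*$ the coordinates
from the $i$th onward have Euclidean length at most $c_i$. In particular
$\norm x\le\sum_ic_i|x_i|$.

Let $\zeta$ and $j_0$ be as in Lemma~\ref{lem:water} with $k=\lceil\log n\rceil$. We claim that
\begin{equation}\label{eq:zeta}
 c\,\zeta/\ell\le\ent_{\log n}\le C\sqrt\ell\,\zeta .
\end{equation}
For the upper bound, cover $[-c_i,c_i]$ by at most $c_i/\zeta$ intervals of length $4\zeta$
for each of the at most $\log n$ indices with $c_i>3\zeta$. This gives at most $n$ boxes, and
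the other coordinates have total length at most $3\zeta$. For the lower bound, the convex hull
of $\pm t_1,\dots,\pm t_{j_0}$ has $j_0$-dimensional volume
$2^{j_0}\prod_{i\le j_0}c_i/j_0!$. This is at most $n(2\ent_{\log n})^{j_0}$, and
Lemma~\ref{lem:water}(b) gives $\ent_{\log n}\ge\zeta/(ej_0)$.

\begin{proof}[Proof of part (i)]
We again use Lemma~\ref{lem:cover}. Put $k=q+2\log n$, $\gamma=\gamma_n(k)$ and $H=4/\xi^2$.
Let $j\le\log n$ be the number of $i$ with $c_i>H\zeta$, and split $X=X^{(1)}+X^{(2)}$ into
its first $j$ coordinates and the rest. The proof of \eqref{eq:zeta} gives
$\zeta\le C\log n\cdot\ent_{\log n}\le C\sqrt\ell\,\gamma$.

With probability at least $1-\xi/8$ we have $X^{(1)}\in[-b,b]^j$, where $b=\sqrt{8j/\xi}$.
Divide the $i$th side of this cube into $\lceil c_i/(H\zeta)\rceil\le2c_i/(H\zeta)$ equal
parts. This yields at most $\max(1,2n/H)=\xi^2n/2$ boxes, each of diameter at most
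$2jbH\zeta\le C\xi^{-3}\ell^2\gamma$ in the given norm.

For given functions $f_l$ and the centers $v$ of the boxes, apply Lemma~\ref{lem:MP} to the
at most $ne^q$ functions $f_l(v+X^{(2)})$. The relevant set $B$ is the projection of $B_*$ onto
the coordinates $i>j$. It lies in the Euclidean ball of radius $H\zeta$. We bound
$\omega(I_d)$ by chaining. Let $j_s=2^s\log n$ for $0\le s\le s_*$, where $s_*$ is the largest
integer with $j_{s_*}\le\max(\log n,\min(k,d))$. For each $s$, the set $B$ contains a
$2\ent_{j_s}$-net with at most $e^{j_s}$ points. The links between levels $s$ and $s+1$ have
length at most $4\ent_{j_s}$, and there are at most $e^{3j_s}$ of them. The final residuals
are at most $e^k$ vectors in $\R^d$ of length at most $2\ent_{j_{s_*}}$. Therefore
\[
 \omega(I_d)\le CH\zeta\sqrt{\log n}+C\sum_{s<s_*}\sqrt{j_s}\,\ent_{j_s}
 +C\sqrt{\min(k,d)}\,\ent_{j_{s_*}}\le CH\ell\gamma .
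\]
So with probability at least $1-\xi/8$, all the functions $f_l(v+X^{(2)})$ are within
$C\xi^{-3}\Gamma\ell\gamma$ of constants. Split the intersection of the two events according to
the box that contains $X^{(1)}$, and apply Lemma~\ref{lem:cover}.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Isolation by boxes.} The map $x\mapsto(\inner{t_i}x)_{i\le j_0}$ is $1$-Lipschitz into
$\ell_\infty^{j_0}$. The image of $X$ has covariance determinant $\prod_{i\le j_0}c_i^2$. By
Fact~\ref{fact:lc}(a) and Lemma~\ref{lem:water}(b), its density is at most
$(C/\zeta)^{j_0}/n$. Partition $\R^{j_0}$ into cubes of side $\rho=c\,\xi\zeta$. The
$\rho$-neighborhood of the preimage of a cube maps into a cube of side $3\rho$, so it has mass
at most $\xi/n$. Mass $1-\xi$ is mapped into the cube of half-side
$c_1\sqrt{j_0/\xi}\le n\zeta\sqrt{j_0/\xi}$, which meets at most $e^{C\log^2n}$ of the small
cubes. With \eqref{eq:zeta},
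\begin{equation}\label{eq:boxes}
 \varrho(q,n/\xi,1-\xi)\ge c\,\xi\,\ent_{\log n}/\sqrt\ell .
\end{equation}

\emph{Isolation by half-spaces.} Choose $j\in[\log n,q]$ with
$\gamma\coloneqq\sqrt j\,\ent_j\ge\gamma_n(q)/2$, and let $C_1$ be a large absolute constant.
If $\gamma\le C_1\ell^2\xi^{-1/2}\ent_{\log n}$, then \eqref{eq:boxes} proves the claim. So
assume the opposite, which implies $j\ge C_1^2\ell^4\ge2\log n$.

A maximal $\frac12\ent_j$-separated subset of $B_*$ has more than $e^j$ points. At least
$e^j/n\ge e^{j/2}$ of them lie in one ball of radius $2\ent_{\log n}$. Keep
$\lceil e^{j/2}\rceil\le e^q$ of these, subtract one of them from all, and divide by $2$. The
resulting set $T\subset B_*$ contains $0$, is $\frac14\ent_j$-separated, and consists of
vectors of length at most $2\ent_{\log n}$. Let $V=\max_{t\in T}\inner tX$. Sudakov's
minoration and Fact~\ref{fact:lc}(d) give
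\[
 \E V\ge c\,\gamma/\ell\ge c\,C_1\ell\,\xi^{-1/2}\ent_{\log n},
\]
while Fact~\ref{fact:lc}(c) gives $\Var V\le C\ell\,\ent_{\log n}^2$. For large $C_1$,
Chebyshev's inequality shows that the half-spaces $S_t=\{x:\inner tx\ge\E V/2\}$, with
$t\in T\setminus\{0\}$, cover mass at least $1-\xi$. The $\frac14\E V$-neighborhood of $S_t$
lies in $\{\inner tx\ge\E V/4\}$. By Fact~\ref{fact:lc}(b), this set has mass at most
$\exp(1-\E V/(8\ent_{\log n}))\le n^{-2}\le\xi/n$. Hence
$\varrho(q,n/\xi,1-\xi)\ge\E V/4\ge c\,\gamma_n(q)/\ell$.
\end{proof}

\end{document}
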